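\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\title{Short Proofs for Fixed-Budget Change Point Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of locating the jump of a step function on $[0,1]$ from a fixed number of noisy, adaptively chosen evaluations. Lazzaro and Pike-Burke bounded the error probability of their Sequential Halving with Backtracking algorithm and proved a matching lower bound. We give short, elementary proofs of both results, with better constants. For the upper bound, one condition on the noise makes a phase correct whatever the history and the environment, so the analysis reduces to counting independent coin flips. We also show that the original constant needs a rounding correction, which affects at most nine budgets for each tolerance. For the lower bound, we apply the Cauchy--Schwarz inequality to a single likelihood ratio. The small budget lower bound and the guarantee for the regime adaptive algorithm follow in a few lines each.
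\end{abstract}

\section{Introduction}
An experimenter looking for the temperature at which a material changes behaviour can usually afford only a limited number of noisy measurements. \citet{LP} model this task as a \emph{piecewise constant bandit}, in which a learner has $T$ queries to locate a jump of unknown size $\Delta$ to within a tolerance $\eta$. Their main result is that Sequential Halving with Backtracking (SHB), under $\sigma^2$ sub-Gaussian noise, fails with probability at most
\begin{equation}\label{eq:original}
\exp\left(-\frac{\Delta^2T}{600\sigma^2}+13\log\frac1{2\eta}\right)
\qquad\text{for }\eta<\frac14,\quad T>60\log\frac1{2\eta},
\end{equation}
and that, for large budgets, an exponent of this form cannot be improved beyond constants.

In this paper we give simpler proofs, for the same algorithm and the same class of environments. Our contributions are as follows.
\textbf{(i)} We prove \eqref{eq:original} with $480$ in place of $600$, using two deterministic lemmas and a union bound.
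\textbf{(ii)} There is one qualification, which we show to be necessary. For at most nine budgets at the bottom of the stated range, SHB loses almost half of its samples to rounding, and \eqref{eq:original} can be false. For these we prove the bound with $640$. Rounding the number of phases down instead of up gives $480$ on the whole range.
\textbf{(iii)} We prove one lower bound, valid for every budget, which implies both lower bounds of \citet{LP}.
\textbf{(iv)} We deduce their guarantee for the regime adaptive algorithm.

\section{Related Work}
\textbf{Binary Search with Backtracking}\quad
Correcting errors by walking up and down a search tree goes back to \citet{FRPU}. It was developed for biased coins by \citet{KK} and for thresholding bandits by \citet{CMC}. The principle that one correct move cancels one incorrect move comes from this literature. Our Lemma~\ref{lem:walk} is that principle in multiplicative form.

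\textbf{Piecewise Constant Bandits}\quad
All algorithms studied here are due to \citet{LP}. Their proof of \eqref{eq:original} is the only one we know of; \citet{GT} use SHB as a subroutine and quote its guarantee. That proof has six lemmas. It bounds the conditional probability of a mistake separately for each position of the change point. It then iterates a conditional moment generating function, optimises the result through a Bernoulli divergence, and treats small $\Delta$ separately. We need none of these steps, because our good event involves only the noise of the current phase. All the information needed about the tests fits in one table of integers.

\textbf{Lower Bounds}\quad
For large budgets, \citet{LP} restrict to policies that succeed with probability at least $1/2$, chain divergence inequalities through three environments, and then remove the restriction. For small budgets they use Fano's inequality. We keep their pigeonhole step in a flat environment, but place that environment halfway between the two means. Comparing with a reference law that carries no information is the standard hypothesis testing converse of channel coding \citep{PPV}, applied to Gaussian channels with feedback by \citet{FT}. A midpoint form of the two-point fixed budget bound appears in \citet[Appendix A.15]{Bal}.

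\section{Problem Setting}
In round $n=1,\dots,T$ the learner picks $x_n\in[0,1]$ and observes $y_n=f(x_n)+\epsilon_n$. Here $f=\mu_1$ on $[0,x^*]$ and $f=\mu_2$ on $(x^*,1]$, with $x^*\in[0,1)$ and $\Delta=|\mu_1-\mu_2|>0$. The $\epsilon_n$ are i.i.d.\ and $\sigma^2$ sub-Gaussian, meaning $\EE e^{\lambda\epsilon_n}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$. We write $V(\Delta,\sigma)$ for this class of environments.

Given $\eta\in(0,1/2)$, the learner returns an estimate $\hat x_T$, and the failure event is $F=\{|\hat x_T-x^*|\ge\eta\}$. Logarithms are natural unless marked, and we abbreviate
\[
z=\frac{\Delta^2T}{\sigma^2},\qquad \ell=\log\frac1{2\eta},\qquad K=\left\lfloor\frac1{2\eta}\right\rfloor,\qquad
T_1=\frac{\sigma^2}{\Delta^2}\,(1.59\log K-\log4).
\]
Following \citet{LP}, a budget is \emph{large} if $T\ge T_1$ and \emph{small} otherwise.

The only concentration result we use is Hoeffding's inequality: if $X_i$ are independent and $s^2$ sub-Gaussian, then $\PP(\sum_i w_iX_i\ge r\|w\|)\le e^{-r^2/(2s^2)}$ for $r\ge0$ and $w\ne0$. Norms are Euclidean.

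\section{Large Budget}\label{sec:large}
We first recall SHB. It maintains a dyadic interval $I=[a_1,a_3)$ with midpoint $a_2$, starting from $[0,1)$, and runs for $J=\lceil6\ell\rceil$ phases. In each phase it takes $t=\lfloor T/(5J)\rfloor$ fresh samples at each of $0,a_1,a_2,a_3,1$ in turn, using separate samples when two of these points coincide. From the five empirical means $Y=(Y_0,\dots,Y_4)$ it computes
\begin{gather*}
A=2(Y_3+Y_4-Y_0-Y_1),\qquad B=3Y_4-Y_0-Y_1-Y_3,\qquad C=Y_1+Y_3+Y_4-3Y_0,\\
D=Y_2-Y_1,\qquad E=Y_3-Y_2,
\end{gather*}
and makes one move.
\begin{itemize}
\item If $|A|<\max(|B|,|C|)$, it backtracks to the parent of $I$. The root $[0,1)$ is its own parent.
\item Otherwise, it moves to the right half of $I$ if $|D|<|E|$, and to the left half if not.
\end{itemize}
The estimate $\hat x_T$ is the midpoint of the final interval. In the notation of \citet{LP} we have $|A|=4Q_1$, $|B|=3Q_2$ and $|C|=3Q_3$, so these are exactly their tests.

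\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Let $\eta<1/4$ and $T>60\ell$. Run SHB in any environment of $V(\Delta,\sigma)$, with either $J=\lceil6\ell\rceil$ or $J=\lfloor6\ell\rfloor$ phases. If $T\ge10J$, then
\[
\PP(F)\le\exp\left(-\frac{\Delta^2T}{480\sigma^2}+13\log\frac1{2\eta}\right).
\]
If $T<10J$, the same bound holds with $640$ in place of $480$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The idea is that a move depends only on the signs of six linear forms in $Y$. If the noise is small in those six fixed directions, the move is correct wherever the algorithm happens to be. This event is independent across phases, and failure requires it to be violated in at least $3/8$ of them.

The condition $T\ge10J$ is automatic for $J=\lfloor6\ell\rfloor$. For $J=\lceil6\ell\rceil$ it excludes only the integers $60\ell<T<10\lceil6\ell\rceil$, of which there are at most nine. For every other budget, Theorem~\ref{thm:upper} strengthens Theorem~1 of \citet{LP}. Their argument overlooks these budgets because the last step of their Lemma~3 replaces $Jt$ by $T/5$. No proof can cover them all, as we show in Appendix~\ref{app:rounding}.

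\begin{proposition}\label{prop:rounding}
For $\eta=2^{-41}$, $T=1669$ and $J=\lceil6\ell\rceil$, there is a Gaussian environment in which SHB violates \eqref{eq:original}.
\end{proposition}

\subsection{Lower Bound}
Let $p^*=\inf_\pi\sup_v\PP_{\pi,v}(F)$, where $\pi$ ranges over all policies with budget $T$ and $v$ over the environments of $V(\Delta,\sigma)$ with $N(0,\sigma^2)$ noise.

\begin{theorem}\label{thm:lower}
Let $K\ge2$. For every budget $T$,
\begin{equation}\label{eq:lower}
p^*\ge\max\left\{\frac14e^{-z/4},\ 1-\frac{e^{z/8}}{\sqrt K}\right\}.
\end{equation}
In particular, for $T\ge T_1$,
\begin{equation}\label{eq:lowerlarge}
p^*\ge\frac18\exp\left(-\frac z2+\frac12\log\frac{K-1}2\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:lowerlarge} is Theorem~2 of \citet{LP}; for $K=1$ its right side is zero. The proof is in Appendix~\ref{app:lower}. The idea is that $f$ differs from the constant $(\mu_1+\mu_2)/2$ by exactly $\Delta/2$ at every point. The moments of the likelihood ratio between the two therefore do not depend on where the policy samples.

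\section{Small Budget}
The second term in \eqref{eq:lower} also gives Theorem~4 of \citet{LP}, so this regime needs no further change of measure. The calculation is in Appendix~\ref{app:small}.

\begin{theorem}\label{thm:small}
If $T<T_1$, then $p^*\ge\exp\left(-\dfrac{z+\log4}{\log K}\right)$.
\end{theorem}

\citet{LP} also analyse Sequential Halving (SH), the variant without backtracking, in their Theorem~3. We neither use nor reprove that result. Its bound exceeds one when $T<T_1$.

\section{Adaptive Algorithm}
Adaptive Sequential Halving (SHA) knows $\sigma$ and has parameters $\beta\in(0,1)$ and $\gamma>0$. It samples each of $0$ and $1$ exactly $\beta T/2$ times, and lets $\hat\Delta$ be the absolute difference of the two empirical means. It spends the remaining budget on SHB if $T\hat\Delta^2\ge\gamma\sigma^2\ell$, and on SH otherwise. For SHA to be defined, $\beta T/2$ must be an integer and $(1-\beta)T\ge5\lceil6\ell\rceil$, which we assume.

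\begin{theorem}\label{thm:adaptive}
Let $0<\gamma\le1800/(1-\beta)$ and $\ell_2=\log_2(1/(2\eta))$. In any environment of $V(\Delta,\sigma)$, SHA satisfies
\[
\PP(F)\le
\begin{cases}
4\lceil\ell_2\rceil\exp\bigl(-(1-\beta)z/\ell_2\bigr),&T<T_1,\\[2pt]
5\exp\bigl(-\beta(1-\beta)z/800+9\ell_2\bigr),&T\ge T_1.
\end{cases}
\]
\end{theorem}

This is Theorem~5 of \citet{LP}, with explicit universal constants and without their lower restriction on $\gamma$. The proof is in Appendix~\ref{app:adaptive}.

\section{Discussion}
Both main proofs remove adaptivity before estimating any probability. In the upper bound the good event does not depend on the current interval, and in the lower bound the likelihood ratio has the same moments under every policy. Both arguments use the fact that $f$ takes only two values, so several change points would need more. We have not tried to close the gap between the rates $z/480$ and $z/4$.

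\appendix
\section*{APPENDIX}

\section{Proofs For Large Budget Upper Bound}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}
Call a move \emph{correct} if it backtracks when $x^*\notin I$, and selects the half containing $x^*$ when $x^*\in I$. In any phase,
\[
Y=\mu_1\mathbf 1+(\mu_2-\mu_1)s_k+\xi .
\]
Here $\xi$ is the vector of the five noise averages, and $s_k$ consists of $k$ zeros followed by $5-k$ ones. The index is $k=1,2,3,4$ according as $x^*$ lies in $[0,a_1)$, $[a_1,a_2)$, $[a_2,a_3)$ or $[a_3,1)$. The table lists six linear forms $w\cdot Y$. Each entry $w\cdot s_k$ is the sum of the last $5-k$ coordinates of $w$.
\[
\begin{array}{c|c|c|rrrr}
w\cdot Y&w&\|w\|^2&w\cdot s_1&w\cdot s_2&w\cdot s_3&w\cdot s_4\\\hline
A-B&(-1,-1,0,3,-1)&12&1&2&2&-1\\
A+B&(-3,-3,0,1,5)&44&3&6&6&5\\\hline
A-C&(1,-3,0,1,1)&12&-1&2&2&1\\
A+C&(-5,-1,0,3,3)&44&5&6&6&3\\\hline
D-E&(0,-1,2,-1,0)&6&0&1&-1&0\\
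D+E&(0,-1,0,1,0)&2&0&1&1&0
\end{array}
\]
Call a phase \emph{quiet} if $|w\cdot\xi|<\Delta\|w\|/\sqrt{12}$ for all six vectors $w$, and let $N$ be the number of phases that are not quiet. We use two deterministic lemmas, proved below.

\begin{lemma}\label{lem:quiet}
In a quiet phase, SHB makes the correct move.
\end{lemma}

\begin{lemma}\label{lem:walk}
If at most $N$ of the $J$ moves are incorrect, then $|\hat x_T-x^*|\le2^{2N-J-1}$.
\end{lemma}

On the event $F$, the lemmas give $J-2N\le\ell/\log2\le3\ell/2$. The integer $4(J-2N)$ is then at most $\lfloor6\ell\rfloor\le J$, so $N\ge3J/8$.

Whether a phase is quiet is a fixed function of its own $5t$ noise variables. Hence $N$ is binomial with parameters $J$ and $q$, where $q\le12\exp(-t\Delta^2/(24\sigma^2))$ by Hoeffding's inequality for the twelve vectors $\pm w$. A union bound over the sets of at least $3J/8$ phases gives
\begin{equation}\label{eq:core}
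\PP(F)\le2^Jq^{3J/8}\le\exp\left(\frac{5J}3-\frac{Jt\Delta^2}{64\sigma^2}\right),
\end{equation}
since $\log2+\frac38\log12<\frac53$. So far we have used only $J\ge\lfloor6\ell\rfloor$ and $t\ge1$.

Finally, $\eta<1/4$ gives $\ell>2/3$, so $J<6\ell+1<7.5\ell$. Thus $5J/3<13\ell$, and $T>60\ell$ ensures $t\ge1$. From $T<5J(t+1)$ we get $Jt>2T/15$ if $t\ge2$, that is if $T\ge10J$, and $Jt>T/10$ in any case. Substituting into \eqref{eq:core} gives the constants $480$ and $640$.\qed

\subsection{Proof of Lemma \ref{lem:quiet}}
The coordinates of each $w$ sum to zero, so $w\cdot Y=(\mu_2-\mu_1)\,w\cdot s_k+w\cdot\xi$. Every nonzero entry of the table satisfies $12(w\cdot s_k)^2\ge\|w\|^2$. In a quiet phase, $w\cdot Y$ therefore has the sign of $(\mu_2-\mu_1)\,w\cdot s_k$ whenever the latter is nonzero.

Now $|a|<|b|$ exactly when $a-b$ and $a+b$ have opposite signs, so the move can be read from the three pairs of rows. SHB backtracks for $k=1,4$, moves left for $k=2$, and moves right for $k=3$.\qed

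\subsection{Proof of Lemma \ref{lem:walk}}
Let $H$ be the smallest dyadic interval containing both $I$ and $x^*$, and put $\rho=|H|^2/|I|$.

If $x^*\in I$, then $H=I$. The correct move halves $\rho$, and either other move at most doubles it. If $x^*\notin I$, then no move changes $H$. Backtracking halves $\rho$, and either other move doubles it. Since $\rho$ starts at $1$, it ends at most $2^{N-(J-N)}$.

It remains to note that the midpoint of $I$ is within $\rho/2$ of $x^*$. The distance is at most $|I|/2=\rho/2$ if $H=I$. Otherwise $|H|\ge2|I|$, and the distance is at most $|H|\le\rho/2$.\qed

\section{Proofs For Large Budget Lower Bound}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}
Fix a policy, and let $\QQ$ be the law of its actions, observations and estimate when $f\equiv0$ and the noise is $N(0,\sigma^2)$. The $K$ events $\{|\hat x_T-2\eta i|<\eta\}$, $0\le i<K$, are disjoint, so one of them has $\QQ$-probability at most $1/K$. For this $i$, let $\PP$ be the law in the Gaussian environment with $x^*=2\eta i$, $\mu_1=-\Delta/2$ and $\mu_2=\Delta/2$. Its failure event satisfies $\QQ(F^c)\le1/K\le1/2$.

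The policy's own factors cancel in the likelihood ratio, leaving
\[
\Lambda=\frac{d\PP}{d\QQ}=\prod_{n=1}^T\exp\left(\frac{f(x_n)y_n}{\sigma^2}-\frac{\Delta^2}{8\sigma^2}\right).
\]
Under $\QQ$, given the past and $x_n$, the variable $f(x_n)y_n/\sigma^2$ has law $N(0,\Delta^2/(4\sigma^2))$. So the factors are i.i.d.\ and $\EE_\QQ\Lambda^r=e^{r(r-1)z/8}$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\tfrac14\le\QQ(F)^2&\le\EE_\QQ[\Lambda\mathbf 1_F]\;\EE_\QQ\Lambda^{-1}=\PP(F)\,e^{z/4},\\
\PP(F^c)^2=\bigl(\EE_\QQ[\Lambda\mathbf 1_{F^c}]\bigr)^2&\le\QQ(F^c)\;\EE_\QQ\Lambda^2\le e^{z/4}/K.
\end{align*}
This proves \eqref{eq:lower}.

The right side of \eqref{eq:lowerlarge} is at most $m=\frac18\sqrt{K-1}\,e^{-z/2}$. If $e^{z/4}\ge K/4$, the first term of \eqref{eq:lower} is at least $\frac K{16}e^{-z/2}\ge m$, because $K\ge2\sqrt{K-1}$. Otherwise the second term exceeds $1/2$, while $T\ge T_1$ gives $e^{-z/2}\le2/\sqrt K$ and hence $m\le1/4$.\qed

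\section{Proofs For Small Budget Lower Bound}\label{app:small}

\subsection{Proof of Theorem \ref{thm:small}}
Since $T_1>0$, we have $K\ge2$. Put $u=(z+\log4)/\log K$ and $v=\frac12\log K-\frac z8$, so that $p^*\ge1-e^{-v}$ by \eqref{eq:lower}. The assumption $T<T_1$ says that $u<1.59$. Hence
\[
uv=\log2+z\left(\tfrac12-\tfrac u8\right)\ge\log2\ge(\log2)^2,
\]
and in particular $v>0$. Applying Cauchy--Schwarz to the exponential series gives $(e^u-1)(e^v-1)\ge(e^{\sqrt{uv}}-1)^2\ge1$. This rearranges to $1-e^{-v}\ge e^{-u}$.\qed

\section{Proofs For Adaptive Algorithm}\label{app:adaptive}

\subsection{Proof of Theorem \ref{thm:adaptive}}
If $T<T_1$, then $z/\ell_2<1.59\log2<\log4$, so the first bound exceeds one. If $z\le4\gamma\ell$, then $(1-\beta)z\le7200\ell\le7200\ell_2$, so the second bound exceeds one.

Suppose then that $z>4\gamma\ell$. SHA selects SH only if $\hat\Delta<\Delta/2$, which has probability at most $e^{-\beta z/32}$ by Hoeffding's inequality. If it selects SHB, it runs it on fresh samples with $J\le6\ell+1$ and $Jt\ge(1-\beta)T/10$. By \eqref{eq:core}, the failure probability $p$ of this run satisfies
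\[
p\le p^{4/5}\le4\exp\bigl(8\ell-(1-\beta)z/800\bigr).
\]
Adding the two probabilities gives the second bound.\qed

\section{The Exceptional Budgets}\label{app:rounding}
This appendix is not used in the proofs above.

\subsection{Proof of Proposition \ref{prop:rounding}}
Here $6\ell=240\log2\in(166.3,166.4)$, so $T>60\ell$, $J=167$ and $t=1$. Take $x^*=0$, $\mu_1=0$, $\mu_2=1$ and $N(0,\sigma^2)$ noise. Success requires ending in a subinterval of $[0,1/2)$ of depth at least $41$.

Suppose that SHB moves right in phase $1$ and does not backtrack in phases $2,\dots,64$. It then needs $64+41=105$ further moves to succeed and has only $103$, so it fails. We bound the probability of this history from below.

For a nonempty open set $U\subset\mathbb R^5$ and a standard Gaussian vector $Z$, integrating the density over a small ball in $U$ gives
\[
\liminf_{\sigma\to0}\sigma^2\log\PP(s+\sigma Z\in U)\ge-\tfrac12\operatorname{dist}(s,U)^2 .
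\]
Let $U=\{|A|>\max(|B|,|C|)\}$, on which SHB does not backtrack.

In phase $1$ the mean of $Y$ is $s_2$. The open set $U\cap\{|D|<|E|\}$ contains $(0,0,\theta,1,1)$ for $0<\theta<1/2$, so its squared distance from $s_2$ is at most $1/4$.

In phases $2,\dots,64$ of this history the mean of $Y$ is $s_1$. At the point $s_1+\theta(1,-3,0,1,1)$ we have $(A,B,C)=(2+8\theta,\,1+4\theta,\,3-4\theta)$. This point lies in $U$ for $1/12<\theta<3/4$, so $\operatorname{dist}(s_1,U)^2\le1/12$.

The noise is independent across phases, and therefore
\[
\liminf_{\sigma\to0}\sigma^2\log\PP(F)\ge-\frac18-\frac{63}{24}=-\frac{1650}{600}>-\frac{1669}{600}.
\]
Hence \eqref{eq:original} is violated for all sufficiently small $\sigma$.\qed

\end{document}
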